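\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\Vert#2)}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\PA}{\mathcal{P}_{\mathrm A}}
\newcommand{\PB}{\mathcal{P}_{\mathrm B}}
\newcommand{\risk}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{Minimax Estimation of the Maximal Quantized Divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal quantized divergence is the largest Kullback-Leibler divergence between two hypotheses that can survive an $L$-level quantizer.
Empirical divergence maximization (EDM) reports an estimate of this number along with its quantization rule.
This paper determines how accurate any such estimate can be.
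Consider two distributions on $N$ cells whose likelihood ratio is bounded above and below by fixed positive constants, take $n$ training samples from each, and put $\nu=N/(n\log n)$.
We show that, uniformly over $n,N,L\geq2$, the minimax mean absolute error is of order
\[
\min\{\nu^{2/3},\ \nu^{4/7}L^{-6/7}\}+\nu+n^{-1/2},
\]
capped at one.
A coarsely quantized divergence can thus be polynomially harder to estimate than the unquantized one.
If all cells also have comparable probabilities, the order is $\nu+n^{-1/2}$, provided $n\geq N\log^3n$ and $L\leq\nu^{-1/2}$.
Finally, for $L\leq\sqrt{n/N}$, the worst-case error of the EDM estimate is at least of these orders with $N/n$ in place of $\nu$, so it is not minimax optimal in general.
\end{abstract}

\section{Introduction}\label{sec:intro}
In decentralized detection, sensors reduce their observations to one of $L$ symbols before a decision is made.
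With many independent, identically distributed observations, the best Neyman-Pearson error exponent is the largest Kullback-Leibler (KL) divergence that an $L$-level quantizer can retain~\cite{tsitsiklis1988}.
For known distributions this quantity is well studied.
It is attained by thresholding the likelihood ratio~\cite{tsitsiklis1993}, and it can be a small fraction of the unquantized divergence~\cite{bhatt}.

For unknown distributions, Lexa~\cite{lexa} proposed \emph{empirical divergence maximization} (EDM), building on the variational method of Nguyen, Wainwright and Jordan~\cite{nwj}.
EDM divides $[0,1]^d$ into $N=2^{dJ}$ cubes and labels them so as to maximize an empirical divergence.
It has two outputs, a rule and the maximized value.
The analysis in~\cite{lexa} concerns the rule, and it assumes a margin condition of the kind introduced in~\cite{mammen}.
Here we study the value, which tells a designer what $L$ levels can achieve, and we ask how far it can be improved as an estimate.

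The closest earlier results concern unquantized divergences on large alphabets.
Write $\nu=N/(n\log n)$, where $n$ is the sample size.
Bu, Zou, Liang and Veeravalli~\cite{bu} and Han, Jiao and Weissman~\cite{hjw} found minimax rates for the KL divergence under a likelihood ratio bound.
For a constant bound, their expression reduces to $\nu+n^{-1/2}$.
For the $L_1$ distance the rate is $\nu^{1/2}$~\cite{valiant,jhw}, and the same is true of hockey-stick divergences~\cite{liuoh}, when $\log n$ and $\log N$ are comparable.
Quantization also appears in work on divergence frontiers~\cite{frontiers}, but there it is a means of estimating an unquantized quantity.
We know of no earlier minimax rate for the maximal quantized divergence.

That functional is a maximum of sums of hockey-stick divergences, so one might expect the rate $\nu^{1/2}$.
The true rate is faster because an optimal quantizer cannot have much probability near its thresholds.
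Levrard~\cite[Sec.~2.2]{levrard} made an observation of this kind for $k$-means.
We prove two quantitative versions for the KL divergence, and the lower bound shows that together they capture the worst case.

Our methods follow the usual plan for nonsmooth functionals~\cite{lns,cailow,jvhw,wuyang}: estimate a smooth approximation without bias, and bound the risk from below by testing two priors.
From~\cite{jhw} we borrow the use of a separate sample to detect nearly tied cells, and the factorization of a difference through square roots.
In place of best polynomial approximation, we use band-limited functions of the square roots of the cell probabilities.
The priors are oscillating perturbations, as in lower bounds for deconvolution~\cite{fan}.

To state the problem, let $p$ and $q$ be positive probability mass functions (pmfs) on $\{1,\dots,N\}$.
A rule $\gamma$ with $L$ labels induces pmfs $p(\gamma)$ and $q(\gamma)$, and the \emph{maximal quantized divergence} is
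\[
D_L=\max_{\gamma}\ \kl{p(\gamma)}{q(\gamma)}.
\]
We observe $n$ independent samples from each of $p$ and $q$.
The minimax risk over a class $\mathcal P$ of pairs is
\[
\risk(\mathcal P)=\inf_{\widehat D}\ \sup_{(p,q)\in\mathcal P}\E|\widehat D-D_L|.
\]
We obtain three results:
(i) the order of this risk for all $n,N,L\geq2$ when the likelihood ratio is bounded above and below;
(ii) its order under the bounded density assumption of~\cite{lexa}, for $n\geq N\log^3n$ and $L\leq\nu^{-1/2}$; and
(iii) a lower bound for the EDM value, for $L\leq\sqrt{n/N}$, which shows that it misses the factor $\log n$ in $\nu$.

\section{The Maximal Quantized Divergence}\label{sec:setup}
Only the probabilities of the cubes enter EDM, so we work with pmfs and allow any $N\geq2$.
Put $r_k=p_k/q_k$, and write $q\{\cdot\}$ for the $q$-probability of a set of cells.
Fix constants $0<m<1<M$ and $\Lambda>1$.

\medskip
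\noindent\textbf{Condition A.} For all $k$, $m\leq r_k\leq M$.

\smallskip
\noindent\textbf{Condition B.} For all $k$, $\Lambda^{-1}\leq Np_k\leq\Lambda$ and $\Lambda^{-1}\leq Nq_k\leq\Lambda$.

\medskip
Condition B is the discrete form of Condition 1 in~\cite{lexa}.
Let $\PA$ be the class of pairs satisfying Condition A, and $\PB$ the class satisfying both.
Throughout, $c$ and $C$ are positive constants that may change from line to line.
They depend only on $m$ and $M$, and also on $\Lambda$ in statements about $\PB$.
We write $f\asymp g$ if $cg\leq f\leq Cg$.

\subsection{The variational form and the EDM value}
As in~\cite{lexa}, represent a rule by a positive vector $\phi$ with at most $L$ distinct entries, and set
\begin{equation}\label{eq:Dphi}
D(\phi)=1+\sum_k(p_k\log\phi_k-q_k\phi_k)=\kl pq-\sum_kq_k\,\ell(r_k,\phi_k),
\end{equation}
where $\ell(r,a)=r\log(r/a)-r+a$. By Taylor's theorem,
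\begin{equation}\label{eq:quad}
\frac{(r-a)^2}{2M}\leq\ell(r,a)\leq\frac{(r-a)^2}{2m},\qquad r,a\in[m,M].
\end{equation}
For a given partition, the best level on a region is the ratio of its two probabilities, and with these levels $D(\phi)$ is the quantized divergence.
Hence $D(\phi)\leq D_L$ for every rule.
Under Condition A, equality holds for a rule with levels in $[m,M]$, so $D_L$ is the divergence of the best in class rule of~\cite{lexa}.

Let $D_n(\phi)$ be the first expression in~\eqref{eq:Dphi} with the empirical frequencies $\hat p,\hat q$ in place of $p,q$.
The EDM rule $\widehat\phi_n$ maximizes $D_n$ over rules with levels in $[m,M]$.
We call $D_n(\widehat\phi_n)$ the \emph{EDM value}.

\subsection{Expressing the divergence using thresholds}
A \emph{codebook} is a set $\ba=\{a_1<a_2<\cdots\}\subset[m,M]$ of at most $L$ levels.
Its weights and thresholds are
\[
\omega_i=\log(a_{i+1}/a_i),\qquad t_i=(a_{i+1}-a_i)/\omega_i .
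\]
The logarithmic mean $t_i$ lies between the geometric and arithmetic means of $a_i$ and $a_{i+1}$. Therefore
\begin{equation}\label{eq:gaps}
\sum_i\omega_i\leq\log\frac Mm,\qquad m\omega_i\leq a_{i+1}-a_i\leq M\omega_i,\qquad \min\{t_i-a_i,\,a_{i+1}-t_i\}\geq\frac{m\omega_i}{2}.
\end{equation}
Moving cell $k$ from level $a_i$ to level $a_{i+1}$ changes $D(\phi)$ by $\omega_i(p_k-t_iq_k)$.
The best rule with levels in $\ba$ thus has divergence
\begin{equation}\label{eq:Da}
D(\ba)=1+\log a_1-a_1+\sum_i\omega_iH(t_i),\qquad H(t)=\sum_k(p_k-tq_k)_+ ,
\end{equation}
and $D_L=\max_\ba D(\ba)$.
The function $H$ is the hockey-stick divergence.
We write $R(\ba)=D_L-D(\ba)$ and call $\ba$ \emph{optimal} if $R(\ba)=0$.

\section{Constructing the Estimator}\label{sec:estimator}
The EDM value is biased upward because it labels each cell with the data that score the label.
We instead estimate $H(t)$ with a bias that is never positive and that comes from cells with $r_k$ close to $t$.
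After maximizing over codebooks, this bias matters only at optimal thresholds.

\subsection{Unbiased estimates on the square root scale}
For real $\xi$ and integers $j\geq0$, define
\[
T_\xi(j)=\sum_{l=0}^{j}\frac{(-\xi^2)^l}{(2l)!}\,\frac{j!}{(j-l)!}.
\]
As a function of $\xi$, this is a rescaled Hermite polynomial of degree $2j$.

\begin{lemma}\label{lem:hermite}
If $X\sim\Poi(x^2)$, then $\E T_\xi(X)=\cos(\xi x)$. Moreover, $|T_\xi(j)|\leq e^{\xi^2/4}$ for all $j$.
\end{lemma}
\begin{proof}
The $l$th factorial moment of $X$ is $x^{2l}$, which gives the first claim.
For $j\geq1$, the even function $f(\xi)=T_\xi(j)$ solves $f''-\xi f'/2+jf=0$ with $f(0)=1$ and $f'(0)=0$.
So $F=f^2+(f')^2/j$ satisfies $F'=\xi(f')^2/j\leq\xi F$ for $\xi\geq0$, and $F\leq e^{\xi^2/2}$.
The case $j=0$ is trivial.
\end{proof}

Both the estimator and the lower bound use the even probability density
\[
K(\theta)=\mathrm{const}\cdot\prod_{j\geq1}\operatorname{sinc}^2\Bigl(\frac{\theta}{4j^2}\Bigr),\qquad\operatorname{sinc}z=\frac{\sin z}{z}.
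\]
It is entire and has only real zeros.
The product is the characteristic function of a sum of independent uniform variables whose half-widths add up to $\pi^2/12<1$.
So the Fourier transform of $K$ is supported in $[-1,1]$.
From $|\operatorname{sinc}z|\leq e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ we get, for real $\theta$ and $y$,
\begin{equation}\label{eq:K}
K(\theta)\leq Ce^{-c\sqrt{|\theta|}},\qquad |K(\theta+\mathrm iy)|\leq\frac{Ce^{|y|}}{1+\theta^2}.
\end{equation}
For the first bound, keep only the factors with $4j^2\leq|\theta|/e$.

Let $B^2=\log n/(100(1+M))$.
Define a smoothed sign function $\sigma$ by convolving $\operatorname{sgn}(u)\ind{|u|\leq n}$ with the density $BK(Bu)$.
Then $\sigma$ is odd, $|\sigma|\leq1$, and $1-\sigma(u)\leq C(1+Bu)^{-3}$ for $0\leq u\leq n/2$.
Also $\sigma(u)=\int_{-B}^Bg(\xi)e^{\mathrm i\xi u}d\xi$ with $|g(\xi)|\leq\min\{n,1/|\xi|\}$, so $\int|g|\leq C\log n$.
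For $t\in[m,M]$ put
\[
\pi_t(x,y)=\tfrac12+\tfrac12\,\sigma(x-\sqrt t\,y)\,\sigma(x+\sqrt t\,y)\in[0,1].
\]
For $0\leq x,y\leq\sqrt n$ and $n$ large, the bound on $1-\sigma$ gives
\begin{equation}\label{eq:soft}
\bigl|\pi_t(x,y)-\ind{x^2>ty^2}\bigr|\leq C\bigl(1+B|x-\sqrt t\,y|\bigr)^{-3}.
\end{equation}
The function $\pi_t$ is even in each variable, so the exponentials in its Fourier representation may be replaced by products of cosines.
Accordingly, define
\[
\widehat\pi_t(X,Y)=\tfrac12+\tfrac12\operatorname{Re}\iint g(\xi)g(\zeta)\,T_{\xi+\zeta}(X)\,T_{\sqrt t(\zeta-\xi)}(Y)\,d\xi\,d\zeta .
\]
For independent $X\sim\Poi(x^2)$ and $Y\sim\Poi(y^2)$, Lemma~\ref{lem:hermite} yields
\begin{equation}\label{eq:pihat}
\E\widehat\pi_t(X,Y)=\pi_t(x,y),\qquad|\widehat\pi_t|\leq Ce^{(1+M)B^2}\log^2n=Cn^{0.01}\log^2n .
\end{equation}

\subsection{The estimator}
Let $n'=n/6$.
From each training set take three disjoint batches with independent $\Poi(n')$ sizes.
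The data run out with probability at most $2e^{-cn}$, in which case we output zero.
This changes the risk by $O(e^{-cn})$, so the analysis treats the supply as unlimited.
The cell counts $X_k^{(b)}\sim\Poi(n'p_k)$ and $Y_k^{(b)}\sim\Poi(n'q_k)$, $b=1,2,3$, are then all independent.

With $\tau=4(1+\sqrt M)\sqrt{\log n}$, set
\[
W_k(t)=\begin{cases}
\ind{X_k^{(1)}>tY_k^{(1)}}&\text{if }\bigl|(X_k^{(1)})^{1/2}-(tY_k^{(1)})^{1/2}\bigr|>\tau,\\[2pt]
\widehat\pi_t(X_k^{(2)},Y_k^{(2)})&\text{otherwise.}
\end{cases}
\]
We call the first case a \emph{hard decision}.
On a grid of $O(n)$ points in $[m,M]$ with spacing at most $1/n$, put
\[
\widehat H(t)=\frac1{n'}\sum_k\bigl(X_k^{(3)}-tY_k^{(3)}\bigr)W_k(t),
\]
and extend $\widehat H$ to $[m,M]$ by rounding $t$ to the grid.
Let $\widehat D(\ba)$ be~\eqref{eq:Da} with $\widehat H$ in place of $H$.
Our estimator $\widehat D_L$ is $\sup_\ba\widehat D(\ba)$, clipped to $[0,\log M]$.

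\section{Error Decay Rates}\label{sec:rates}
The rates are expressed through
\[
\nu=\frac N{n\log n},\qquad\rho(\nu,L)=\min\{\nu^{2/3},\ \nu^{4/7}L^{-6/7}\}.
\]

\subsection{Upper bound}
\begin{theorem}[Upper bound]\label{thm:upper}
Let $n,N,L\geq2$. For every $(p,q)\in\PA$,
\[
\E|\widehat D_L-D_L|\leq C\min\{1,\ \rho(\nu,L)+\nu+n^{-1/2}\}.
\]
For $(p,q)\in\PB$, the same estimator satisfies this bound without the term $\rho(\nu,L)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
It needs neither a margin condition nor uniqueness of the optimal rule.

The exponents have the following informal explanation.
Suppose $s$ gaps between optimal levels have width about $1/s$.
Suppose each of their thresholds has probability $w$ within distance $h$, spread over $N/s$ cells.
How these cells fall about the thresholds affects $D_L$ by about $wh$.
The data do not reveal this if $swh^2\lesssim\nu$.
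Optimality imposes two constraints.
Shifting the thresholds must not help, which forces $w\lesssim h$.
Moving a level from elsewhere onto a threshold must not help either, which forces $w/s^2\lesssim L^{-3}$.
For $\nu L^2\leq1$, the largest value of $wh$ under these constraints is of order $\rho(\nu,L)$, and it occurs at $s\asymp\max\{1,(\nu L^9)^{1/7}\}$.

\subsection{Lower bounds}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $n,N,L\geq2$.
\begin{enumerate}
\item[(i)] $\risk(\PA)\geq c\min\{1,\ \rho(\nu,L)+\nu+n^{-1/2}\}$.
\item[(ii)] If $n\geq N\log^3n$ and $L\leq\nu^{-1/2}$, then $\risk(\PB)\geq c\,(\nu+n^{-1/2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
For $\nu\leq1$, the two theorems combine to give
\begin{equation}\label{eq:regimes}
\risk(\PA)\asymp\frac1{\sqrt n}+\begin{cases}
\nu^{2/3},&L\leq\nu^{-1/9},\\
\nu^{4/7}L^{-6/7},&\nu^{-1/9}\leq L\leq\nu^{-1/2},\\
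\nu,&L\geq\nu^{-1/2}.
\end{cases}
\end{equation}
The last line agrees with the rate for the unquantized divergence~\cite{bu,hjw}.
As an example of the difference, let $N$ be of order $\sqrt n\log n$.
Then the KL divergence can be estimated with error of order $n^{-1/2}$, while the divergence of the best one-bit quantizer cannot be estimated with error of smaller order than $n^{-1/3}$.

The same construction bounds the error of EDM.

\begin{theorem}[Error of the EDM value]\label{thm:edm}
Let $n,N\geq2$ and $2\leq L\leq\sqrt{n/N}$. Then
\[
\sup_{\PA}\E|D_n(\widehat\phi_n)-D_L|\geq c\,\rho(N/n,L),\qquad
\sup_{\PB}\E|D_n(\widehat\phi_n)-D_L|\geq c\,N/n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:edm}.
In this range $\rho(N/n,L)\geq N/n$.
For $n^{1/4}\log n\leq N\leq n/L^9$, the worst-case error of the EDM value on $\PA$ exceeds the minimax risk by a factor of at least $c(\log n)^{2/3}$.
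On $\PB$ the factor is at least $c\log n$ for $\sqrt n\log n\leq N\leq n/L^2$.

\section{Application: Assessing a communication constraint}\label{sec:app}
Suppose each sensor may send one of $L$ symbols, and a designer wants to know the best achievable error exponent to within a small $\varepsilon$, uniformly over $\PA$.
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it is necessary and sufficient, up to constant factors, that $n\geq\varepsilon^{-2}$ and
\[
n\log n\geq\begin{cases}
N\varepsilon^{-3/2},&L\leq\varepsilon^{-1/6},\\
N\varepsilon^{-7/4}L^{-3/2},&\varepsilon^{-1/6}\leq L\leq\varepsilon^{-1/2},\\
N\varepsilon^{-1},&L\geq\varepsilon^{-1/2}.
\end{cases}
\]
The most constrained links are therefore the most expensive to assess.
The order of the requirement does not fall until the link carries about $\frac16\log_2(1/\varepsilon)$ bits, and it stops falling at about $\frac12\log_2(1/\varepsilon)$ bits.

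The lower bound also limits the design of rules.
If a learned rule $\widetilde\phi$ has levels in $[m,M]$, then $n$ fresh samples from each distribution estimate $D(\widetilde\phi)$ with mean absolute error at most $Cn^{-1/2}$.
So for every design method, the worst case over $\PA$ of the divergence loss $D_L-\E D(\widetilde\phi)$ is at least $c\min\{1,\rho(\nu,L)+\nu\}-Cn^{-1/2}$.
A bounded likelihood ratio alone thus cannot give a bound on the estimation error that, like the one in~\cite{lexa}, is free of the depth $J$.

\section{Conclusion}
For bounded likelihood ratios, the minimax error in estimating the maximal quantized divergence passes through the three regimes in~\eqref{eq:regimes}.
The EDM value does not attain this error in general, and the estimator of Section~\ref{sec:estimator} does.
We have not determined the rate on $\PB$ outside the range of Theorem~\ref{thm:lower}(ii), or the dependence of the constants on $m$ and $M$.

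\appendix
\section{Appendices}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Lemmas~\ref{lem:shift} and~\ref{lem:exchange} bound the probability near the thresholds of a good codebook, and Lemma~\ref{lem:sum} combines them.
Lemma~\ref{lem:H} bounds the error of $\widehat H(t)$ by the probability near $t$.
Condition A is assumed throughout.

\begin{lemma}[Shifting the thresholds]\label{lem:shift}
For every codebook $\ba$ and every $h>0$,
\[
\sum_i\omega_i\,q\{|r_k-t_i|\leq h\}\leq C\bigl(h+\sqrt{R(\ba)}\bigr).
\]
\end{lemma}
\begin{proof}
Call the left side $Z$. Consider the two rules
\[
\phi_k^+=a_1+\sum_i(a_{i+1}-a_i)\ind{r_k\geq t_i-h},\qquad
\phi_k^-=a_1+\sum_i(a_{i+1}-a_i)\ind{r_k>t_i+h}.
\]
Both have levels in $\ba$.
They put cell $k$ on the wrong side of $t_i$ only if $|r_k-t_i|\leq h$, at a cost of at most $\omega_iq_kh$.
So $D(\phi^\pm)\geq D(\ba)-hZ$.

Let $\bar\phi^\pm=\sum_kq_k\phi_k^\pm\in[m,M]$.
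The rescaled rule $\phi^\pm/\bar\phi^\pm$ has divergence $D(\phi^\pm)+\ell(1,\bar\phi^\pm)$, and this is at most $D_L$.
By~\eqref{eq:quad}, $(\bar\phi^\pm-1)^2\leq2M(R(\ba)+hZ)$.
By~\eqref{eq:gaps}, $\bar\phi^+-\bar\phi^-\geq mZ$.
Hence $Z^2\leq C(R(\ba)+hZ)$, which implies the claim.
\end{proof}

\begin{lemma}[Moving a level]\label{lem:exchange}
There is a constant $c_0>0$ such that, for every optimal codebook and every $i$,
\[
\omega_i^2\,q\{|r_k-t_i|\leq c_0\omega_i\}\leq CL^{-3}.
\]
\end{lemma}
\begin{proof}
We first show that $D_{L+1}-D_L\leq CL^{-3}$.
Take a partition attaining $D_{L+1}$. We may assume it has $L+1$ nonempty regions.
Order them by their ratios.
Let $v_j$ be the $q$-probability of region $j$, and let $\delta_j$ be the difference between the ratios of regions $j+1$ and $j$.
By H\"older's inequality, $\sum_{j\leq L}(v_j\delta_j^2)^{1/3}\leq M^{2/3}$, so $v_j\delta_j^2\leq M^2L^{-3}$ for some $j$.
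Giving region $j$ the level of region $j+1$ leaves at most $L$ levels and costs at most $v_j\delta_j^2/(2m)$.

Now add the level $t_i$ to an optimal codebook.
If $c_0$ is small, then by~\eqref{eq:quad} and~\eqref{eq:gaps} the smallest value of $\ell(r_k,\cdot)$ falls by at least $c\,\omega_i^2$ for every cell with $|r_k-t_i|\leq c_0\omega_i$.
By~\eqref{eq:Dphi}, the $q$-weighted sum of these gains is at most $D_{L+1}-D_L$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $h_1,\dots,h_N>0$ satisfy $\sum_kq_kh_k^2\leq v$. For every optimal codebook,
\[
\sum_{k,i}q_kh_k\,\omega_i\,\ind{|r_k-t_i|\leq h_k}\leq C\bigl(\rho(v,L)+v\bigr).
\]
\end{lemma}
\begin{proof}
We consider only pairs $(k,i)$ with $|r_k-t_i|\leq h_k$.

\noindent\textbf{Case 1:} $h_k>c_0\omega_i$.
For fixed $k$, the intervals $[a_i,a_{i+1}]$ in question have disjoint interiors and lie within $Ch_k$ of $r_k$.
Their weights therefore add up to at most $Ch_k$, and these pairs contribute at most $Cv$.

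\noindent\textbf{Case 2:} $h_k\leq c_0\omega_i$.
For integer powers of two $h$ and $\omega$, let $\Sigma_{h,\omega}$ be the contribution of the pairs with $h/2<h_k\leq h$ and $\omega/2<\omega_i\leq\omega$. Then
\[
\Sigma_{h,\omega}\leq C\min\Bigl\{h^2,\ \frac{v\omega}{h},\ \frac{h}{L^3\omega^2}\Bigr\}.
\]
The first bound is Lemma~\ref{lem:shift}.
For the second, each $k$ is paired with at most $C$ indices $i$, because the corresponding intervals have length at least $m\omega/2$ and lie within $C\omega$ of $r_k$.
Also $\sum_{k:h_k>h/2}q_kh_k\leq2v/h$.
For the third, at most $C/\omega$ indices have $\omega_i>\omega/2$, and Lemma~\ref{lem:exchange} applies to each.

Sum over $h$, using either the first two bounds or the last two.
The sums are geometric on both sides of the crossing point, so
\[
\sum_h\Sigma_{h,\omega}\leq C\min\bigl\{(v\omega)^{2/3},\ (v/(L^3\omega))^{1/2}\bigr\}.
\]
Only $\omega\leq C$ occurs, so the first expression sums over $\omega$ to at most $Cv^{2/3}$.
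The two expressions cross at $\omega=(vL^9)^{-1/7}$, so their minimum also sums to at most $Cv^{4/7}L^{-6/7}$.
\end{proof}

Both $\widehat D_L$ and $D_L$ lie in $[0,\log M]$.
We may therefore assume from now on that $\nu\leq1$ and that $n$ exceeds a large constant.
Put
\[
h_k=(q_kn\log n)^{-1/2},\qquad\text{so that}\qquad\sum_kq_kh_k^2=\nu,\qquad h_k\geq1/n .
\]

\begin{lemma}\label{lem:H}
There is a random variable $V\geq0$ with $\E V\leq Cn^{-1/2}$ such that, with probability at least $1-C/n$,
\[
-b(t)-e(t)\leq\widehat H(t)-H(t)\leq e(t)\qquad\text{for all }t\in[m,M],
\]
where
\begin{align*}
b(t)&=C\sum_{j\geq0}4^{-j}\sum_kq_kh_k\ind{|r_k-t|\leq2^jh_k},\\
e(t)&=V+Cn^{-0.48}\bigl(\nu+q\{|r_k-t|\leq Ch_k\log n\}\bigr)^{1/2}.
\end{align*}
\end{lemma}
\begin{proof}
Terms of order $1/n$ can be absorbed into $V$.
Since $H$ is $1$-Lipschitz and $h_k\geq1/n$, it suffices to treat grid points $t$ and then enlarge the constants.

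Write $u_k=\sqrt{n'p_k}-\sqrt{tn'q_k}$ and $I_k=\ind{r_k>t}$.
Note that $B|u_k|\asymp|r_k-t|/h_k$.
The Chernoff bound and the inequality $\ell(x,a)\geq(\sqrt x-\sqrt a)^2$ show that a Poisson variable satisfies $\Pr(|\sqrt X-\sqrt{\E X}|>y)\leq2e^{-y^2}$.
Let $E_k$ be the event that all six counts of cell $k$ satisfy $|\sqrt X-\sqrt{\E X}|\leq4\sqrt{\log n}$.
Then $\Pr(E_k^c)\leq12n^{-16}$.
On $E_k$, every hard decision equals $I_k$, and a hard decision is made whenever $|u_k|>2\tau$.

\smallskip\noindent\emph{Bias.}
By~\eqref{eq:pihat}, $\E W_k(t)$ is a convex combination of $0$, $1$ and $\pi_t(\sqrt{n'p_k},\sqrt{n'q_k})$, so it lies in $[0,1]$.
By~\eqref{eq:soft}, it is within $C(1+|r_k-t|/h_k)^{-3}+12n^{-16}$ of $I_k$.
The third batch is independent of $W_k(t)$, so
\[
0\leq H(t)-\E\widehat H(t)=\sum_kq_k|r_k-t|\,|\E W_k(t)-I_k|\leq b(t)+C/n .
\]
Here we used $x(1+x)^{-3}\leq C\sum_{j\geq0}4^{-j}\ind{x\leq2^j}$ for $x\geq0$.

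\smallskip\noindent\emph{Fluctuation.}
Write $n'\widehat H(t)=\sum_k(X_k^{(3)}-tY_k^{(3)})I_k+\sum_kZ_k$, where
\[
Z_k=(X_k^{(3)}-tY_k^{(3)})(W_k(t)-I_k).
\]
Order the cells by decreasing $r_k$.
After centering, the first sum is a partial sum of the centered $X_k^{(3)}$ minus $t$ times a partial sum of the centered $Y_k^{(3)}$.
By Doob's inequality, its largest absolute value over $t$ has mean at most $C\sqrt n$.
After division by $n'$, this gives $V$.

The variables $Z_k\mathbf 1_{E_k}$ are independent and vanish when $|u_k|>2\tau$.
When $|u_k|\leq2\tau$, we have on $E_k$
\[
|X_k^{(3)}-tY_k^{(3)}|\leq3\tau\bigl(\sqrt{n'p_k}+\sqrt{tn'q_k}+\tau\bigr).
\]
So~\eqref{eq:pihat} gives $|Z_k\mathbf 1_{E_k}|\leq Cn^{0.01}(\log n)^3\sqrt{nq_k+1}$.
Hoeffding's inequality and a union bound over the grid show that, with probability at least $1-C/n$, for all grid points $t$,
\[
\Bigl|\sum_k\bigl(Z_k\mathbf 1_{E_k}-\E Z_k\mathbf 1_{E_k}\bigr)\Bigr|\leq Cn^{0.01}(\log n)^{3.5}\bigl(n\,q\{|u_k|\leq2\tau\}+N\bigr)^{1/2}.
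\]
Since $N\leq n\log n$, all the events $E_k$ hold with probability at least $1-C/n$.
By the Cauchy-Schwarz inequality, $\sum_k\E|Z_k|\mathbf 1_{E_k^c}\leq C$.
Finally, $|u_k|\leq2\tau$ implies $|r_k-t|\leq Ch_k\log n$, and $N=\nu n\log n$.
Dividing by $n'$ gives the second term of $e(t)$.
\end{proof}

We now prove the theorem, working on the event of Lemma~\ref{lem:H}.
Its complement contributes at most $C/n$ to the risk.
By Markov's inequality, $q\{h_k>\nu^{1/3}\}\leq\nu^{1/3}$.
Applying Lemma~\ref{lem:shift} to the other cells gives, for every codebook,
\[
\sum_i\omega_i\,q\{|r_k-t_i|\leq Ch_k\log n\}\leq C\bigl(\nu^{1/3}\log n+\sqrt{R(\ba)}\bigr).
\]
By the Cauchy-Schwarz inequality and then Young's inequality,
\begin{align*}
\sum_i\omega_ie(t_i)&\leq CV+Cn^{-0.47}\nu^{1/6}+Cn^{-0.48}R(\ba)^{1/4}\\
&\leq R(\ba)+C(V+\nu+n^{-1/2}),
\end{align*}
because $0.47\cdot\frac65$ and $0.48\cdot\frac43$ both exceed $\frac12$.
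Since $D(\ba)+R(\ba)=D_L$, it follows that
\[
\sup_\ba\widehat D(\ba)\leq D_L+C(V+\nu+n^{-1/2}).
\]
In the other direction, an optimal codebook satisfies
\[
\widehat D(\ba)\geq D_L-\sum_i\omega_ib(t_i)-C(V+\nu+n^{-1/2}).
\]
Apply Lemma~\ref{lem:sum} to the radii $2^jh_k$, with $v=4^j\nu$. This gives
\[
\sum_i\omega_ib(t_i)\leq C\sum_{j\geq0}8^{-j}\bigl(\rho(4^j\nu,L)+4^j\nu\bigr)\leq C\bigl(\rho(\nu,L)+\nu\bigr).
\]
Under Condition B, $h_k\leq\sqrt{\Lambda\nu}$ for all $k$, and Lemma~\ref{lem:shift} bounds the same sum by $C\sum_j2^{-j}\nu\leq C\nu$.
Clipping does not increase the error, and taking expectations completes the proof. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build two priors that the data cannot distinguish (Lemma~\ref{lem:test}).
We then add heavy cells that hold the optimal thresholds where the priors differ (Lemma~\ref{lem:pin}).

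\medskip\noindent\textbf{The parametric term.}
Let $q$ be uniform, and let $v\in[1/3,1/2]$ be the $q$-probability of the first $\lfloor N/2\rfloor$ cells.
Let $p$ be constant on these cells and on their complement, and let it give them total probability $v+\epsilon$ or $v+\epsilon+\epsilon/\sqrt n$.
For a small constant $\epsilon$, both pairs lie in the class under consideration.
The two values of $D_L$ are binary KL divergences that differ by at least $c/\sqrt n$.
The KL divergence between the two laws of the data is $O(\epsilon^2)$.
Le Cam's two-point bound gives
\begin{equation}\label{eq:param}
\risk(\PA)\geq c/\sqrt n,\qquad\risk(\PB)\geq c/\sqrt n .
\end{equation}
We may therefore assume that $n$ is large.
Splitting a cell into cells with the same ratio changes neither $D_L$ nor the information in the data.
So in part (i) we may replace $N$ by $\min\{N,\lfloor n\log n\rfloor\}$, and $\nu\leq1$ in both parts.

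\medskip\noindent\textbf{Unnormalized pairs.}
Let $\beta=\min\{2,M,1/m\}$, and for part (ii) reduce $\beta$ to at most $\sqrt\Lambda$.
We work with positive vectors $\lambda,\mu$ whose ratios $\lambda_k/\mu_k$ lie in $[1,\beta]$.
We call $\mu_k$ the \emph{mass} of cell $k$, and write $|\lambda|,|\mu|$ for the totals.
The normalized pair $(\lambda/|\lambda|,\mu/|\mu|)$ has ratios in $[1/\beta,\beta]$, so it lies in $\PA$.
Its maximal quantized divergence is
\begin{equation}\label{eq:G}
D_L=\frac G{|\lambda|}-\log\frac{|\lambda|}{|\mu|},\qquad
G=\max_{\ba\subset[1,\beta],\,|\ba|\leq L}\ \sum_k\max_{a\in\ba}\,(\lambda_k\log a-a\mu_k+\lambda_k).
\end{equation}
The expression in parentheses equals $\lambda_k\log(\lambda_k/\mu_k)-\mu_k\ell(\lambda_k/\mu_k,a)$.

\medskip\noindent\textbf{Random cells.}
Let $\kappa>0$ and $0<h\leq1$.
Let $t$ lie in the middle half of $[1,\beta]$, so that $\eta=(\beta-t)/(\beta-1)\in[1/4,3/4]$.
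A \emph{random cell centered at $t$} is
\[
(\lambda_k,\mu_k)=\kappa(1-\eta)\,(\beta,1)+\kappa\eta\,(1+h\theta_k)^2\,(1,1).
\]
Its ratio lies in $[1,\beta]$ for every real $\theta_k$.
With $z_k=2h\theta_k+h^2\theta_k^2$,
\begin{equation}\label{eq:cell}
\mu_k=\kappa(1+\eta z_k)\geq\kappa/4,\qquad\lambda_k-t\mu_k=-\kappa\eta(t-1)z_k .
\end{equation}
Under the priors $\Pi_+$ and $\Pi_-$, the $\theta_k$ are independent with densities
\[
K(\theta)\bigl(1\pm\cos(\Omega\theta+\vartheta)\bigr),\qquad\Omega\geq2 .
\]
The Fourier transform of $K(\theta)\cos(\Omega\theta+\vartheta)$ vanishes near zero.
So these are probability densities, and both have the moments of $K$.

We choose $\Omega$ and $\vartheta$ by the following observation.
Let $F$ be real, continuous and of polynomial growth, and suppose that $FK$ does not extend to an entire function.
Then the Fourier transform of $FK$ cannot vanish outside $[-2,2]$.
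Hence there are $\Omega\geq2$ and $\vartheta$, depending only on $F$, with
\begin{equation}\label{eq:sep}
\E_+F(\theta_k)-\E_-F(\theta_k)>0 .
\end{equation}

\begin{lemma}\label{lem:test}
Consider fixed cells of total mass in $[1,2]$, together with $N'\leq n\log n$ random cells, where
\[
N'\kappa\leq1,\qquad\kappa h^2\leq\frac1{100\,n\log n}.
\]
Let $\mathcal P$ be $\PA$ or $\PB$, and suppose it contains the normalized pair with probability at least $0.99$ under each prior.
Then $\risk(\mathcal P)\geq c\,|\E_+G-\E_-G|$ for large $n$.
\end{lemma}
\begin{proof}
Suppose we observe independent counts $\Poi(2n\lambda_k)$ and $\Poi(2n\mu_k)$.
The two counts of a random cell can be simulated from one count $U\sim\Poi(\zeta^2)$, where $\zeta=\sqrt{4n\kappa\eta}\,(1+h\theta)$.
To do so, split $U$ by fair coin tosses and add independent Poisson counts whose means do not depend on $\theta$.

For a real function $\psi$ with $|\psi|\leq1$, let
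\[
f(\theta)=\E[\psi(U)\mid\theta]=\sum_j\psi(j)e^{-\zeta^2}\zeta^{2j}/j! .
\]
This function is entire, and $|f|\leq\exp(|\zeta|^2-\operatorname{Re}\zeta^2)=\exp(2(\operatorname{Im}\zeta)^2)$.
Thus $|f(\theta+\mathrm iy)|\leq\exp(0.08y^2/\log n)$.
Move the contour to $y=5\log n$ and use~\eqref{eq:K} to get
\[
\Bigl|\int f(\theta)K(\theta)e^{\mathrm i\Omega\theta}d\theta\Bigr|\leq C\exp\Bigl(\frac{0.08y^2}{\log n}+y-\Omega y\Bigr)\leq Cn^{-3}.
\]
So the laws of all the counts under the two priors are within $CN'n^{-3}=o(1)$ in total variation.

Each of $G$, $|\lambda|$ and $|\mu|$ is $C\kappa$-Lipschitz in each $z_k$.
By the Efron-Stein inequality, their variances are at most $CN'\kappa^2h^2\leq C/n$.
The totals are at least $1$.
Their means are at most $C$ and are the same under both priors.
By~\eqref{eq:G} and Chebyshev's inequality, there are numbers $d_\pm$ with $|d_+-d_-|\geq c|\E_+G-\E_-G|$ such that $|D_L-d_\pm|\leq C/\sqrt n$ with $\Pi_\pm$-probability at least $0.9$.

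With probability $1-o(1)$, both total counts are at least $n$, and subsampling gives $n$ independent samples from each normalized pmf.
An estimator with worst-case risk $\delta$ on $\mathcal P$ then lies within $10\delta+C/\sqrt n$ of $d_\pm$ with probability at least $0.79-o(1)$.
If $|d_+-d_-|>20\delta+2C/\sqrt n$, this contradicts the total variation bound.
So $|d_+-d_-|\leq20\risk(\mathcal P)+C/\sqrt n$, and~\eqref{eq:param} completes the proof.
\end{proof}

\noindent\textbf{Many levels.}
Take one fixed cell of mass $1$ and $N-1$ random cells centered at $(1+\beta)/2$, with $h=1$ and $\kappa=1/(100n\log n)$.
For a random cell, $\lambda_k\log(\lambda_k/\mu_k)=\frac\kappa2F(\theta_k)$, where
\[
F(\theta)=(\beta+x^2)\log\frac{\beta+x^2}{1+x^2},\qquad x=1+\theta .
\]
The function $F$ is holomorphic for $|\operatorname{Im}\theta|<1$ and unbounded as $x\to\mathrm i$, where $K$ does not vanish.
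So we can arrange~\eqref{eq:sep}.
An equally spaced codebook shows that $G$ is within $C|\mu|/L^2$ of $\sum_k\lambda_k\log(\lambda_k/\mu_k)$.
Hence $\E_+G-\E_-G\geq c\nu-C/L^2$.

By Lemma~\ref{lem:test}, there is a constant $C_*\geq1$ such that $\risk(\PA)\geq c\nu$ whenever $\nu L^2\geq C_*$.
In that case $\rho(\nu,L)\leq\nu$, so part (i) holds.
When $\nu L^2\leq C_*$ we have $\rho(\nu,L)\geq c\nu$, and it remains to prove $\risk(\PA)\geq c\rho(\nu,L)$.

\medskip\noindent\textbf{Holding the thresholds in place.}
Let $1\leq s\leq L-1$ and $\Delta=(\beta-1)/(2s)$.
We use $L$ fixed cells, called \emph{anchors}.
The $s+1$ \emph{wide} anchors have mass $1/(s+1)$ each and ratios
\[
\alpha_j=1+(\beta-1)/4+j\Delta,\qquad0\leq j\leq s .
\]
The $L-s-1$ \emph{narrow} anchors have mass $1/L$ each and ratios $1+j(\beta-1)/(8L)$, $1\leq j\leq L-s-1$.
Their role is to use up the remaining levels.

For $1\leq i\leq s$, let $t_i$ be the logarithmic mean of $\alpha_{i-1}$ and $\alpha_i$.
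Since $\beta\leq2$, it is at least $\Delta/3$ away from both.
\emph{Group} $i$ consists of $N_0$ random cells centered at $t_i$, and we put $w=N_0\kappa$.
Let $G_0$ be the value of the sum in~\eqref{eq:G} when each anchor takes its own ratio as its level, and each cell of group $i$ takes the better of $\alpha_{i-1}$ and $\alpha_i$.

\begin{lemma}\label{lem:pin}
There is a constant $c_1>0$ such that, if $w\leq c_1s^2/L^3$, then for all values of the $\theta_k$,
\[
0\leq G-G_0\leq Cw^2+C\kappa\sum_kz_k^2 .
\]
\end{lemma}
\begin{proof}
The anchor ratios form a codebook, so $G\geq G_0$.
Fix any codebook $\ba\subset[1,\beta]$.
Write $r_k=\lambda_k/\mu_k$ and $\ell(r,\ba)=\min_{a\in\ba}\ell(r,a)$.
Relative to $G_0$, an anchor loses $\mu_k\ell(r_k,\ba)$, and a cell of group $i$ gains
\[
\mu_k\bigl[\ell(r_k,\{\alpha_{i-1},\alpha_i\})-\ell(r_k,\ba)\bigr]\leq C\mu_k\bigl(\Delta^2+(r_k-t_i)^2\bigr).
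\]

Call a random cell \emph{stray} if $|z_k|>c_2\Delta$.
By~\eqref{eq:cell}, we can choose the constant $c_2$ so that all other random cells have $\mu_k\leq2\kappa$ and $|r_k-t_i|\leq\Delta/8$.
Also by~\eqref{eq:cell}, a stray cell gains at most $C\kappa z_k^2$.
We now set the stray cells aside.

Surround each anchor ratio by an open interval, of radius $\Delta/8$ for a wide anchor and $(\beta-1)/(16L)$ for a narrow one.
These intervals are disjoint.
An anchor is \emph{served} if its interval contains a level, and in that case we designate a level closest to it.
If $u$ anchors are unserved, then at most $u$ levels are undesignated.
Call group $i$ \emph{regular} if $\alpha_{i-1}$ and $\alpha_i$ are both served and no level lies strictly between their designated levels.
An unserved anchor spoils at most two groups and an undesignated level at most one.
So at most $3u$ groups are irregular.

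Each irregular group gains at most $Cw\Delta^2\leq Cc_1L^{-3}$.
Each unserved anchor loses at least $cL^{-3}$.
For small $c_1$, these losses cover these gains.

Let $\delta_j$ be the distance from a served wide anchor $\alpha_j$ to its designated level.
This anchor loses at least $c\Delta\delta_j^2$.
A cell of a regular group $i$ lies between the two designated levels, so one of them is its best level in $\ba$.
Since $\partial_a\ell(r,a)=(a-r)/a$, the group gains at most $Cw\Delta(\delta_{i-1}+\delta_i)$.
The net gain of the regular groups and the served anchors is therefore at most
\[
\Delta\sum_j(Cw\delta_j-c\delta_j^2)\leq C(s+1)\Delta w^2\leq Cw^2 .\qedhere
\]
\end{proof}

The contribution to $G_0$ of a cell in group $i$ is an affine function of $z_k$ plus
\[
\tfrac12\log(\alpha_i/\alpha_{i-1})\,|\lambda_k-t_i\mu_k|=\chi_i\kappa|z_k|,\qquad\chi_i\asymp1/s .
\]
The affine part has the same mean under both priors.
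Choose $\Omega,\vartheta$ so that~\eqref{eq:sep} holds for $F(\theta)=|\theta|$, which is possible because $K(0)>0$.
Then $\E_+|z_k|-\E_-|z_k|\geq ch-Ch^2$.
Also $\E_\pm z_k^2\leq Ch^2$.
Under the hypothesis of Lemma~\ref{lem:pin}, we conclude that
\begin{equation}\label{eq:signal}
\E_+G-\E_-G\geq wh\,\bigl(c-Cw/h-Csh\bigr).
\end{equation}
It remains to choose the parameters. Below, $\epsilon$ is a sufficiently small constant.

\medskip\noindent\textbf{Part (i), for $\nu L^2\leq C_*$.}
By~\eqref{eq:param} we may assume $\rho(\nu,L)\geq n^{-1/2}$.
Then $N\geq n^{1/8}L^{3/2}\geq2L$. Set
\[
s=\min\{L-1,\lceil(\nu L^9)^{1/7}\rceil\},\quad h=\epsilon(\nu/s)^{1/3},\quad w=\epsilon h,\quad N_0=\lfloor N/(2s)\rfloor,\quad\kappa=w/N_0 .
\]
This uses at most $N$ cells, and we split an anchor to reach exactly $N$.
Since $\nu s^2\leq C_*$ and $\nu L^9\leq Cs^7$,
\[
sh\leq C\epsilon,\qquad\frac{wL^3}{s^2}=\epsilon^2\Bigl(\frac{\nu L^9}{s^7}\Bigr)^{1/3}\leq C\epsilon^2,\qquad
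\kappa h^2\leq\frac{4\epsilon^4\nu}{N},\qquad N'\kappa=sw\leq C\epsilon^2 .
\]
So Lemmas~\ref{lem:test} and~\ref{lem:pin} apply, and~\eqref{eq:signal} gives $\risk(\PA)\geq cwh\geq c(\nu/s)^{2/3}$.
Since $s\leq2\max\{1,(\nu L^9)^{1/7}\}$, this is at least $c\rho(\nu,L)$.

\medskip\noindent\textbf{Part (ii).}
By~\eqref{eq:param} we may assume $\nu\geq n^{-1/2}$.
Then $N\geq\sqrt n$ and $L\leq n^{1/4}$. Set
\[
s=L-1,\qquad h=\epsilon\sqrt\nu,\qquad\kappa=1/N,\qquad N_0=\lfloor\epsilon hN\rfloor .
\]
For large $n$, $\epsilon h/2\leq w\leq\epsilon h$.
Moreover $sh\leq\epsilon$, $w\leq\epsilon^2/L$, $\kappa h^2=\epsilon^2\nu/N$ and $N'\leq\epsilon^2N$.

Split the anchors into $N-N'$ cells, allocating the cells to the anchors as evenly as possible and dividing each anchor equally.
Since $N/L\to\infty$, each piece has mass $(1+O(\epsilon))/N$.
By~\eqref{eq:K}, $\max_k|\theta_k|\leq C\log^2n$ with probability at least $0.99$.
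The assumption $n\geq N\log^3n$ gives $h\leq\epsilon/\log^2n$.
On this event the random cells therefore also have mass $(1+O(\epsilon))/N$.
As $\beta\leq\sqrt\Lambda$, the normalized pair then lies in $\PB$.
Lemma~\ref{lem:test} and~\eqref{eq:signal} give $\risk(\PB)\geq cwh\geq c\nu$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:edm}}\label{app:edm}
By~\eqref{eq:param}, we may assume that $n$ is large and that $\rho(N/n,L)$, respectively $N/n$, is at least $n^{-1/2}$.
Use the last two configurations of Appendix~\ref{app:lower}, with $N/n$ in place of $\nu$ and with every $\theta_k=0$.
The displayed parameter bounds still hold, and the normalized pairs lie in $\PA$ and $\PB$, respectively.
The assumption $n\geq N\log^3n$ served only to control the $\theta_k$, so it is not needed.
In both cases $w\leq\epsilon h$ and $\kappa h^2\leq1/n$.

Normalization multiplies all ratios and thresholds by the same factor.
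After it, each cell of group $i$ has $p_k=t_iq_k$ and $q_k\asymp\kappa$.
Let $\phi$ give each anchor its own ratio, and each cell of group $i$ the lower of its two adjacent anchor ratios.
These levels lie in $[m,M]$.
By~\eqref{eq:G} and Lemma~\ref{lem:pin},
\[
\E D_n(\phi)=D(\phi)\geq D_L-Cw^2 .
\]
For $k$ in group $i$, let $Z_k=n(\hat p_k-t_i\hat q_k)$.
Move the cell to the upper level whenever $Z_k>0$.
The resulting rule competes in the EDM maximization, so
\[
D_n(\widehat\phi_n)\geq D_n(\phi)+\frac c{sn}\sum_k(Z_k)_+ .
\]
The binomial moments give $\E Z_k=0$, $\E Z_k^2\asymp n\kappa$ and $\E Z_k^4\leq C(n\kappa+(n\kappa)^2)$.
By H\"older's inequality,
\[
\E(Z_k)_+=\tfrac12\E|Z_k|\geq\frac{(\E Z_k^2)^{3/2}}{2(\E Z_k^4)^{1/2}}\geq c\min\{n\kappa,\sqrt{n\kappa}\}\geq c\,n\kappa h .
\]
There are $sw/\kappa$ such cells.
Hence $\E D_n(\widehat\phi_n)-D_L\geq wh(c-C\epsilon)$.
For a small constant $\epsilon$, this is at least $c\rho(N/n,L)$ in the first configuration and $cN/n$ in the second. $\blacksquare$

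\end{document}
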